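# Finite Epidemic Population Games with Long-Lasting Immunity: The Exact Threshold for Eradication by Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when rewards can quickly eradicate a disease whose reproduction number exceeds one under every constant reward. We study the SIRS epidemic population game with perturbed best responses as a Markov chain on a closed, well-mixed population of $N$ agents. We work in the limit where the rate $\omega$ of immunity loss tends to zero and $\omega\ln N\to\lambda>0$. The threshold is an explicit constant $\Lambda$, determined by the removal rate and by the extreme transmission rates that rewards can sustain. If $\lambda<\Lambda$, a relay mechanism eradicates the disease in expected time $O(1/\omega)$ from every initial state. The relay observes only the prevalence, and it promotes safe behavior except during outbreaks. If $\lambda>\Lambda$ and the disease is initially endemic, the least expected eradication time over all policies is $\exp(N^{1-\Lambda/\lambda+o(1)})$, and the same relay attains it. For connected sets of admissible payoffs, we also find the exact threshold under an anytime bound on infections. By contrast, the known stabilizing mechanism, started at its equilibrium, retains the disease for time $\exp(N^{1-o(1)})$ for every $\lambda$.

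## I. Introduction

Recent work on epidemic population games [1]–[3] designs dynamic rewards that steer a continuum of agents to the endemic equilibrium of least prevalence that a budget allows. Park, Certorio, Martins and La [1] do so for agents who perceive payoffs with noise. When every attainable transmission rate is supercritical, the disease persists in these models whatever the planner does.

In a finite population, the disease disappears once its last carrier recovers. We show that a planner can bring this about in populations that are exponentially large in the duration of immunity, and we compute the best possible exponent. The optimal mechanism amplifies the epidemic's natural oscillation until a trough contains no infectious agent.

### A. Evolutionary Dynamics Model

Each of $N$ agents follows one of $n\ge2$ strategies, and $x(t)$ lists the proportions that follow each. As in [1], the transmission rate and the payoff vector are
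$$\mathcal B=\vec\beta'x,\qquad p=r-c(I),$$
where $0<\vec\beta_1<\dots<\vec\beta_n$, $r$ is the reward vector, and $c(I)$ is the intrinsic cost at prevalence $I$.

Each agent revises at rate one and selects strategy $i$ with the *perturbed best response* (PBR) probability
$$C_i(p)=\mathbb P\big(p_i+v_i\ge\max_\ell(p_\ell+v_\ell)\big).$$
The noise $v$ has a positive density and $C$ is continuously differentiable. It is known ([4], and the proof of [1, Lemma 2]) that
$$\vec\beta'\nabla C(p)\vec\beta>0,\qquad p\in\mathbb R^n.\tag{1}$$
The logit rule $C_i(p)\propto e^{p_i/\mu}$ is an example.

### B. Finite Epidemic Population Game

Let $S,I,R$ be the susceptible, infectious and recovered fractions. Let $\gamma$, $\psi$ and $\theta$ be the recovery, waning and birth rates, and put $\sigma=\gamma+\theta$ and $\omega=\psi+\theta$. Single agents change state at the following total rates.

| $S\to I$ | $I\to R$ | $I\to S$ | $R\to S$ | strategy $j\to i$ |
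|---|---|---|---|---|
| $N\mathcal BSI$ | $N\gamma I$ | $N\theta I$ | $N\omega R$ | $Nx_jC_i(p)$ |

With $u=\vec\beta'C(p)$, the drift of $(S,I,\mathcal B)$ is that of the model in [1]:
$$\dot S=\omega(1-S)-(\mathcal BS+\psi)I,\qquad \dot I=(\mathcal BS-\sigma)I,\qquad \dot{\mathcal B}=u-\mathcal B.\tag{EPG}$$
The *eradication time* is $T=\inf\{t:I(t)=0\}$.

### C. Problem Formulation and Paper Structure

A *policy* is any predictable process $p(t)$ with values in a given *menu* $\mathcal P\subset\mathbb R^n$. It may be randomized and may use all parameters and the whole past. Define
$$\beta_-=\inf_{p\in\mathcal P}\vec\beta'C(p),\qquad \beta_+=\sup_{p\in\mathcal P}\vec\beta'C(p).$$

**Example 1.** If transient rewards are unrestricted, as in [1], then $\mathcal P=\mathbb R^n$ and $(\beta_-,\beta_+)=(\vec\beta_1,\vec\beta_n)$. If $c$ does not depend on $I$ and each reward lies in $[0,c^*]$, then $\mathcal P=[0,c^*]^n-c$, and the budget constraint $r'x\le c^*$ holds at all times.

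We assume throughout that
$$\sigma<\beta_-<\beta_+,\tag{2}$$
so no constant payoff brings the reproduction number down to one. We fix $\vec\beta,C,\mathcal P,\sigma$, allow any $\theta\in[0,\omega]$, and take limits in the regime
$$\omega\to0,\qquad \omega\ln N\to\lambda\in(0,\infty).\tag{3}$$

**Definition 1.** The start is *endemic* if, for some $\beta^0\in[\beta_-,\beta_+]$, we have $\mathcal B(0)\to\beta^0$, $S(0)\to\sigma/\beta^0$, and $\omega^2\le I(0)\to0$.

This includes the states nearest to an endemic equilibrium of (EPG), at which $I=\eta(1-\sigma/\beta^0)$ with $\eta=\omega/(\omega+\gamma)$.

**Main Problem:** Determine how small $T$ can be made from an endemic start, and find a mechanism that attains this. Determine also when quick eradication is compatible with a prescribed anytime bound $I(t)\le\bar I$.

**Paper Structure:** §II reviews related work. §III gives the mechanism and the results, and §IV evaluates them in an example. The proofs are in the Appendix.

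## II. Motivation and Comparative Literature Review

The designs in [1]–[3] concern a continuum of agents, as do recent studies of logit learning in SIS epidemics [5] and of budget-constrained Stackelberg control [6]. The usual justification is that a large population tracks its mean dynamics over a fixed horizon with fixed parameters [7, §V]. That statement does not resolve troughs in which $I$ is of order $1/N$.

Such troughs underlie Bartlett's *critical community size* [8], below which an infection fades out. For an uncontrolled endemic disease, diffusion approximations give a size polynomial in $1/\omega$ [9]. The trough after a first invasion is exponentially deep in $1/\omega$, and asymptotic formulas for the probability of fade-out there appear in [10]–[12].

The closest work on control is by Ballard, Bean and Ross [13]. For an SIR model with demography, they time a reduction of transmission to maximize the probability of fade-out after the first wave, using Markov decision theory and an approximate formula. The idea of letting a wave run and intervening late is theirs. Khasin, Dykman and Meerson [14] show that weak periodic vaccination in resonance with the endemic oscillation lowers the large-deviation barrier to extinction; see also [15]. In that setting extinction remains a rare event.

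The description of slowly waning SIRS dynamics by alternating a final-size map and an entry–exit map is taken from [16], where transmission is constant. Our martingale estimates follow the standard approach of [17].

We start from an endemic state, let the planner generate the outbreaks, and optimize over all policies. To our knowledge, the resulting threshold, the optimal time above it, and its dependence on the permitted peak are new, even when the transmission rate is controlled directly.

## III. A Solution to Main Problem

Put $s_1=\sigma/\beta_+$ and $s_2=\sigma/\beta_-$, so that $0<s_1<s_2<1$. For $s\in(0,1)$, define
$$h_s(z)=z-s\ln z,\qquad g_s(z)=\frac\sigma s\big[z+(1-s)\ln(1-z)\big],$$
and write $h=h_{s_1}$ and $g=g_{s_2}$. The function $h_s$ is strictly convex with its minimum at $s$, and $g_s$ is strictly concave with its maximum at $s$.

These functions describe the two phases of an epidemic cycle. At transmission rate $\sigma/s$, the quantity $I+h_s(S)$ is nearly conserved during an outbreak, and $\omega\ln I+g_s(S)$ is nearly conserved during a trough.

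Let $L(a,b)=(b-a)/(\ln b-\ln a)$ be the logarithmic mean. For $a<b$,
$$h_s(a)=h_s(b)\iff L(a,b)=s,\qquad g_s(a)=g_s(b)\iff L(1-a,1-b)=1-s.\tag{4}$$

**Lemma 1.** *There is a unique pair $0<a^*<b^*<1$ with*
$$L(a^*,b^*)=s_1,\qquad L(1-a^*,1-b^*)=1-s_2.\tag{5}$$
*It satisfies $a^*<s_1<s_2<b^*$. The constant*
$$\Lambda:=g(s_2)-g(a^*)=\sigma-\beta_-a^*-(\beta_--\sigma)\ln\frac{1-a^*}{1-s_2}\tag{6}$$
*is positive, and $\Lambda\sim\frac32\sigma(s_2-s_1)$ when $s_1$ and $s_2$ tend to a common point of $(0,1)$.*

### A. Optimal Design

Choose $p^\pm\in\mathcal P$ with $\vec\beta'C(p^\pm)\to\beta_\pm$. They need to vary with $\omega$ only if the extremes are not attained. Put $\Delta=\omega^{-1/2}$. The *relay* alternates two phases until eradication.

- **Restraint:** hold $p^-$ for time $\Delta$, and then keep holding it until $I\ge\omega^2$.
- **Release:** hold $p^+$ for time $\Delta$.

**Theorem 1.** *Assume (2) and (3).*

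1. *If $\lambda<\Lambda$, there is a constant $K$ such that, for small $\omega$, the relay has $\mathbb E\,T\le K/\omega$ from every initial state.*
2. *If $\lambda\ge\Lambda$ and $\varepsilon>0$, then for small $\omega$ the relay has $\mathbb E\,T\le\exp\big(e^{(\lambda-\Lambda+\varepsilon)/\omega}\big)$ from every initial state.*
3. *If $0<\varepsilon<\lambda-\Lambda$ and the start is endemic, then*
$$\sup_{\text{policies}}\mathbb P\Big(T\le\exp\big(e^{(\lambda-\Lambda-\varepsilon)/\omega}\big)\Big)\to0.$$

*In particular, for $\lambda>\Lambda$ and an endemic start, $\inf_{\text{policies}}\mathbb E\,T=\exp(N^{1-\Lambda/\lambda+o(1)})$.*

Thus the critical community size under optimal rewards is $e^{(\Lambda+o(1))/\omega}$.

**Remark 1.** The relay observes neither $S$ nor $x$, and it does not use $N$. For $\mathcal P=\mathbb R^n$, the choice $p^-=e_1/\omega$ and $p^+=e_n/\omega$, with $e_i$ the unit vectors, works for every noise distribution.

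**Remark 2.** The order $1/\omega$ in statement 1 is optimal. From an endemic start, estimate (9) below gives $\omega T\ge\lambda/\sigma-o(1)$ with probability tending to one, under any policy.

**Remark 3.** On the limiting cycle (5), a fraction $b^*-a^*$ is infected in each period of length $\omega^{-1}\ln\frac{1-a^*}{1-b^*}$. The mean incidence is therefore $\omega(1-s_2)$. To leading order, this equals the incidence at the best endemic equilibrium, so the cycle concentrates infections in time without adding to them.

### B. Anytime Bound

For $\bar I\in(0,1]$, let $\bar a<s_1$ solve $h(\bar a)-h(s_1)=\bar I$, and define
$$\Lambda(\bar I)=g(s_2)-g\big(\max\{a^*,\bar a\}\big).$$
This equals $\Lambda$ exactly when $\bar I\ge h(a^*)-h(s_1)$. In particular $\Lambda(1)=\Lambda$, because $h(a^*)-h(s_1)=h(b^*)-h(s_1)<1$.

**Theorem 2.** *Assume (2), (3) and an endemic start, and fix $\bar I\in(0,1]$.*

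1. *If $\lambda<\Lambda(\bar I)$ and $\mathcal P$ is connected, there are a policy and a constant $K$ with*
$$\mathbb P\big(T\le K/\omega,\ \sup_tI(t)\le\bar I\big)\to1.$$
2. *If $0<\varepsilon<\lambda-\Lambda(\bar I)$, then*
$$\sup_{\text{policies}}\mathbb P\Big(T\le\exp\big(e^{(\lambda-\Lambda(\bar I)-\varepsilon)/\omega}\big),\ \sup_tI(t)\le\bar I\Big)\to0.$$

As $\bar I\to0$, the threshold falls to $g(s_2)-g(s_1)$. This is quadratic in a small gap $s_2-s_1$, whereas $\Lambda$ is linear in it. A planner with little influence therefore owes almost all of $\Lambda$ to the outbreaks.

### C. Budget and Comparison with Equilibrium Design

Noise makes agents respond to arbitrarily small rewards, so every budget gives a positive threshold.

**Corollary 1.** *Suppose that $\vec\beta_1>\sigma$, that $c$ does not depend on $I$, and that rewards lie in $[0,c^*]^n$. For every $c^*>0$, condition (2) holds and $\Lambda>0$. With $x^\circ=C(-c)$ and $\beta^\circ=\vec\beta'x^\circ$,*
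$$\Lambda\sim\frac32\Big(\frac\sigma{\beta^\circ}\Big)^2\|\nabla C(-c)\vec\beta\|_1\,c^*\qquad\text{as }c^*\to0.$$
*For the logit rule, $\|\nabla C(-c)\vec\beta\|_1=\mu^{-1}\sum_ix_i^\circ|\vec\beta_i-\beta^\circ|$.*

We now consider the mechanism of [1]. Fix $\kappa,\upsilon>0$ and a target payoff $p^*$ with $\beta^*=\vec\beta'C(p^*)>\sigma$. Put
$$J=\eta(\mathcal B-\sigma),\quad \zeta_1=\mathcal BI-J,\quad \zeta_2=\mathcal BR-(1-\eta)(\mathcal B-\sigma),\quad \zeta_3=\mathcal B-\beta^*.$$
The mechanism is
$$p=p^*+q\vec\beta,\qquad \dot q=-\kappa\,\partial_{\mathcal B}\mathscr S,\qquad \mathscr S=\zeta_1-J\ln\Big(1+\frac{\zeta_1}J\Big)+\frac{\zeta_2^2}{2\gamma}+\frac{\upsilon^2\zeta_3^2}2,\tag{7}$$
where $\mathscr S$ is a function of $(I,R,\mathcal B)$. It may be extended arbitrarily where $\mathscr S$ is undefined.

**Proposition 1.** *Start the chain within $O(1/N)$ of the equilibrium of (7), with $q(0)=0$. There are $A,\alpha>0$ such that, for small $\omega$ and all $N$ and $t$,*
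$$\mathbb P(T\le t)\le A(1+t)\exp(-\alpha N\omega^{14}).$$

The exponent 14 is not optimized. The proposition shows that the critical community size under (7) is at most polynomial in $1/\omega$. For $0<\lambda<\Lambda$, that mechanism retains the disease for time $\exp(N^{1-o(1)})$, while the relay removes it in time $O(\ln N)$.

## IV. Numerical Example

Take $\sigma=0.1$ and $\vec\beta=(0.15,0.19)$, as in [1], with unrestricted rewards. Solving (5) gives $a^*\approx0.283$, $b^*\approx0.881$ and $\Lambda\approx0.0193$.

From the equilibrium with $\beta^0=0.19$, the first three troughs have limiting depths $-\omega\ln I\approx0.0035$, $0.0151$ and $0.0186$. Two outbreaks thus deliver about 96% of $\Lambda$. The limiting peak prevalence is about $0.083$, and the bound $\bar I=0.02$ still allows $\Lambda(\bar I)\approx0.0110$.

For immunity lasting 1000 days, $e^{\Lambda/\omega}\approx2\times10^8$. For the 200 days used in [1], it is only about 50. These figures evaluate the leading-order formula, and the theorems do not determine its subexponential prefactor.

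## V. Conclusions and Future Research Plans

For slowly waning immunity, we found the exact exponential scale of the populations from which rewards can quickly remove an endemic disease, with and without a bound on the peak. One prevalence-triggered relay is optimal on both sides of the unconstrained threshold.

The results require a closed, well-mixed population in which transmission depends on the average strategy. Since the reproduction number stays above one, an imported case can restart the epidemic. Natural next questions are the prefactor of $e^{\Lambda/\omega}$ and the corresponding threshold for coupled communities.

## Appendix

Below, $\alpha$ and $A$ are positive constants that may change from line to line. They never depend on $\omega$, $\theta$, $N$ or the policy.

### A. Proofs of Lemma 1 and Corollary 1

The number $1/L(a,b)$ is the mean of the decreasing, strictly convex function $1/z$ over $[a,b]$. Hence $L$ increases strictly in each argument, $L(a,b)<(a+b)/2$ for $a<b$, and
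$$L(a-\delta,b+\delta)<L(a,b)\qquad(0<\delta<a<b).\tag{8}$$

For $b\ge s_1$, let $\Phi(b)\in(0,s_1]$ solve $h(\Phi(b))=h(b)$. For $a\in[0,s_2]$, let $\Psi(a)\in[s_2,1)$ solve $g(\Psi(a))=g(a)$. Both maps are continuous and strictly decreasing. Define
$$a_0=s_1,\qquad a_{j+1}=\Phi(\Psi(a_j)).$$
Since $a_1<a_0$ and $\Phi\circ\Psi$ is increasing, $a_j$ decreases to a limit $a^*\ge\Phi(1)>0$. By (4), $a^*$ and $b^*=\Psi(a^*)$ solve (5). They satisfy $a^*<s_1<s_2<b^*$, so $\Lambda>0$.

Suppose that $(a,b)$ and $(\hat a,\hat b)$ both solve (5), with $\hat a<a$. Then $\hat b>b$. If $\hat b-b\le a-\hat a$, then (8) gives $L(\hat a,\hat b)<s_1$. Otherwise (8) gives $L(1-\hat b,1-\hat a)<1-s_2$. Both are contradictions, which proves uniqueness.

Let $s_1,s_2\to s$, and put $z=(a^*+b^*)/2$ and $d=b^*-a^*$. By (5),
$$s_2-s_1=[z-L(a^*,b^*)]+[1-z-L(1-a^*,1-b^*)].$$
Both brackets are nonnegative, extend continuously to $[0,1]^2$, and vanish only when $d=0$. Hence $d\to0$ and $z\to s$. The expansion $L(a^*,b^*)=z-d^2/(12z)+O(d^4)$ and its counterpart at $1-z$ give
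$$s_2-s_1\sim\frac{d^2}{12s(1-s)},\qquad s_2-a^*\sim\frac d2.$$
Since $g''(s_2)=-\beta_-/(1-s_2)$, we obtain $\Lambda\sim\beta_-d^2/(8(1-s))\sim\frac32\sigma(s_2-s_1)$.

For Corollary 1, the matrix $\nabla C$ is symmetric [4], so $\vec\beta'C$ has gradient $\nabla C\,\vec\beta$. This is nonzero by (1). Hence $\sigma<\vec\beta_1\le\beta_-<\beta_+$, and $\beta_+-\beta_-\sim\|\nabla C(-c)\vec\beta\|_1c^*$ as $c^*\to0$. Now apply Lemma 1. ∎

### B. Probabilistic Estimates

Let $M$ be the martingale part of $X=(S,I,\mathcal B)$, and let $\tau_m=\inf\{t:NI(t)\le m\}$.

**Lemma 2.** *The following hold uniformly over policies and over initial states with $I(0)>0$.*

*(a) There is a constant $A_0$ such that $NI(0)\le j$ implies $\mathbb P(T\le1)\ge e^{-A_0j}$.*

*(b) Let $2\le m<NI(0)$ and $1/m\le\xi\le1$. Outside an event of probability at most $A(1+t)e^{-\alpha m\xi^2}$, there is an absolutely continuous "shadow path" on $[0,t\wedge\tau_m]$ with the following properties. In the coordinates $(S,\ln I,\mathcal B)$, it starts where the chain starts, stays within $O(\xi)$ of it, and satisfies (EPG) with error $O(\xi)$.*

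*(c) Assume (3) and fix $K$. There is $\epsilon_\omega\to0$ such that, with probability tending to one, $|M|\le\omega^{10}$ on $[0,K/\omega]$ and*
$$\Big|\,\omega\ln\frac{I(t)}{I(0)}-\omega\int_0^t(\mathcal BS-\sigma)\Big|\le\epsilon_\omega\qquad\text{for all }t\le K/\omega\text{ with }t<T.\tag{9}$$

*Proof.* (a) Let each infectious agent attempt infections at rate $\vec\beta_n$, each succeeding with probability $\mathcal BS/\vec\beta_n$. Independently, and with a fixed positive probability, each such agent is removed before time one without making an attempt.

(b) We use the following inequality [18, Lemma 2.1]. If a martingale starts at zero, has jumps bounded by $d$, and has predictable variation at most $w$, then its absolute value reaches $\xi$ with probability at most $2\exp\big(-\xi^2/(2w+2d\xi)\big)$.

Before $\tau_m$, the drift of $\ln I$ is $\mathcal BS-\sigma+O(1/m)$. The martingale parts of $S$, $\ln I$ and $\mathcal B$, stopped at $\tau_m$, have jumps $O(1/m)$ and predictable variation $O(1/m)$ per unit time. So, outside an event of the stated probability, each moves by at most $\xi$ from its value at time $k$ on every interval $[k,k+1]$ with integer $k\le t$. Replace these martingales by their linear interpolations at integer times. The resulting path has the stated properties, because the drift is uniformly Lipschitz in $(S,\ln I,\mathcal B)$.

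(c) Doob's inequality gives $\mathbb E\sup_{t\le K/\omega}|M|^2\le AK/(\omega N)$, which yields the first claim.

Put $Y=NI$. Before $T$, the process $\ln(Y+1)$ is within $\ln2$ of $\ln Y$ and has drift $\mathcal BS-\sigma+O(1/Y)$. Its martingale part has predictable variation $O(1)$ per unit time, so its supremum on $[0,K/\omega]$ has mean $O(\omega^{-1/2})$.

By (a), the expected total time with $1\le Y\le j$ is at most $e^{A_0j}$. Indeed, these times can be covered by successive unit intervals that start in this set, and each interval ends in eradication with conditional probability at least $e^{-A_0j}$. Therefore
$$\mathbb E\Big[\omega\int_0^{T\wedge K/\omega}\frac{dt}Y\Big]\le\frac Kj+\omega e^{A_0j}.$$
With $j=\ln(1/\omega)/(2A_0)$, the right side tends to zero. Markov's inequality gives (9). ∎

### C. Outbreaks and Troughs

Call a path *regular* if it satisfies both estimates of Lemma 2(c). This section is deterministic. It concerns a sequence of regular paths with $\omega\to0$, where $K$ is large enough to contain the stated time intervals.

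The path $X-M$ is within $\omega^{10}$ of $X$ and satisfies (EPG) with error $O(\omega^{10})$. All differential inequalities below are applied to it. In particular,
$$S(t)\le S(t_0)+\omega(t-t_0)+o(1)\quad(t\ge t_0),\qquad \int_{t_0}^{t_0+\Delta}I\le\frac2\sigma,\tag{10}$$
where the second bound comes from the equation for $S+I$. While $u$ is held constant from $t_0$,
$$\mathcal B(t)=u+O(e^{-(t-t_0)})+O(\omega^{10}).\tag{11}$$

**Lemma 3 (outbreak).** *Fix $s\in(0,1)$. Suppose that $I(t_0)\ge\omega^2$ and that a constant $u\to\sigma/s$ is held on $[t_0,t_0+\Delta]$.*

*(i) We have $S(t_0+\Delta)\le s+o(1)$.*

*(ii) If also $I(t_0)\to0$ and $S(t_0)\to b>s$, then $(S,I)(t_0+\Delta)\to(a,0)$, where $L(a,b)=s$. Moreover, $I\le h_s(b)-h_s(s)+o(1)$ on the interval.*

*Proof.* Fix $\delta>0$ and suppose that $S>s+\delta$ throughout the first third of the interval. By (11), $\mathcal BS-\sigma\ge\alpha$ after a bounded time, during which $I$ loses at most a constant factor. Since $\Delta/\ln(1/\omega)\to\infty$, $I$ would then exceed one. So $S\le s+\delta$ at some time in the first third. By (10), and since $\delta$ is arbitrary, $S\le s+o(1)$ on the last two thirds. This proves (i).

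For (ii), the inequality $\dot S\ge-\vec\beta_nSI-O(\omega^{10})$ and (10) keep $S$ bounded away from zero. Hence
$$\frac d{dt}\big(I+h_s(S)\big)=(s\mathcal B-\sigma)I+O(\omega).$$
By (10) and (11), the integral of the absolute value of the right side is at most
$$A\int_0^\Delta e^{-t}I(t_0+t)\,dt+o(1).$$
This tends to zero by dominated convergence, since $I(t_0+t)\to0$ for each fixed $t$. Thus $I+h_s(S)=h_s(b)+o(1)$ uniformly. This gives the bound on $I$, and also $S\ge a-o(1)$.

By (10), $I=O(1/\Delta)$ at some time in the middle third. At that time $h_s(S)\to h_s(b)$ and $S\le s+o(1)$, so $S\to a$. Afterwards $S\le a+o(1)$ by (10). Therefore $S(t_0+\Delta)\to a$, and hence $I(t_0+\Delta)\to0$. ∎

**Lemma 4 (trough).** *Fix $s\in(0,1)$. Let a constant $u\to\sigma/s$ be held from $t_0$ until the first time $t_1\ge t_0+\Delta$ at which $I\ge\omega^2$. Suppose that $\omega\ln I(t_0)\to0$, that $\limsup S(t_0)<s$, and that $S(t_0+\Delta)\to a$. Let $b\in(s,1)$ solve $g_s(b)=g_s(a)$.*

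*(i) If $I(t_0)\to0$, then $S(t_0)\to a$ and $I\to0$ uniformly on $[t_0,t_1]$.*

*(ii) We have $\omega(t_1\wedge T-t_0)\le\ln\frac{1-a}{1-b}+o(1)$.*

*(iii) If $t_1<T$ along the sequence, then $(S,I)(t_1)\to(b,0)$ and $\min_{[t_0,t_1]}\omega\ln I\to g_s(a)-g_s(s)$.*

*Proof.* By (10) and (11), there is $\delta>0$ such that $\mathcal BS-\sigma\le-\alpha$ from a bounded time after $t_0$ until $t_1\wedge(t_0+\delta/\omega)$. Up to that time,
$$I(t)\le AI(t_0)e^{-\alpha(t-t_0)}+O(\omega^{10}).$$
It follows that $t_1>t_0+\delta/\omega$, and so $I\le\omega^2+1/N$ on $[t_0+\Delta,t_1]$. If $I(t_0)\to0$, the display also gives $\int_{t_0}^{t_0+\Delta}I\to0$. This proves (i).

On $[t_0+\Delta,t_1]$ we have $\dot S=\omega(1-S)+O(\omega^2)$. Note that $g_s'(z)=(\sigma-\sigma z/s)/(1-z)$. Using (9) and (11), we find on this interval, before $T$,
$$1-S(t)=(1-a)e^{-\omega(t-t_0)}+o(1),\qquad \omega\ln I(t)=g_s(a)-g_s(S(t))+o(1).$$
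The function $g_s(a)-g_s(z)$ is negative on $(a,b)$, is smallest at $z=s$, and is positive for $z>b$. Since $\ln I\le0$, (ii) follows.

If $t_1<T$, then $\omega\ln I(t_1)\to0$. Also $S(t_1)$ stays away from $a$, because $t_1>t_0+\delta/\omega$. Hence $S(t_1)\to b$, and (iii) follows. ∎

### D. Proofs of Theorems 1 and 2

The proof has three parts. Parts 1 and 2 construct policies. Part 3 proves statement 2 of Theorem 2, whose case $\bar I=1$ is statement 3 of Theorem 1.

**Part 1. The relay reaches every depth below $\Lambda$.** Fix $\Lambda'\in(0,\Lambda)$. We claim that, for some $K$,
$$\mathbb P\Big(\min_{t\le K/\omega}I(t)\le e^{-\Lambda'/\omega}\Big)\to1,\tag{12}$$
uniformly over the initial state, including the relay's phase and timer.

Choose $k$ with $g(s_2)-g(a_k)>\Lambda'$, and put
$$K_1=\frac{\lambda+\beta_-+1}{\beta_--\sigma},\qquad K=K_1+1+(k+1)\ln\frac1{1-\Psi(0)}.$$
By Lemma 2(c), it suffices to rule out a sequence of regular paths with $I>e^{-\Lambda'/\omega}$ on $[0,K/\omega]$. Suppose that one exists.

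A release must begin by time $2\Delta+K_1/\omega$. Otherwise the relay is in restraint with $I<\omega^2$ from time $2\Delta$ until then, so $S(t)\ge1-e^{-\omega t}-o(1)$. Since $I(0)\ge1/N$, estimate (9) would give, at that time,
$$\omega\ln I\ge-\lambda+(\beta_--\sigma)K_1-\beta_--o(1)>0,$$
which is impossible.

Every release starts with $I\ge\omega^2$, so by (9) it ends with $\omega\ln I\to0$. By Lemma 3(i), the first one ends with $S\le s_1+o(1)$. Along a subsequence, Lemma 4 applies to the next restraint with $s=s_2$ and some $a=a^{(0)}\le s_1=a_0$.

That restraint ends with $(S,I)\to(\Psi(a^{(0)}),0)$. By Lemmas 3(ii) and 4(i), the following restraint has $a=a^{(1)}:=\Phi(\Psi(a^{(0)}))\le a_1$. By induction, $a^{(k)}\le a_k$. All these phases end before $K/\omega$ by Lemma 4(ii). In the last one, Lemma 4(iii) gives
$$\min\omega\ln I\to g(a^{(k)})-g(s_2)<-\Lambda'.$$
This contradiction proves (12).

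If $\lambda<\Lambda$, take $\Lambda'>\lambda$. Then $e^{-\Lambda'/\omega}<1/N$ for small $\omega$, so the event in (12) is eradication. The Markov property gives $\mathbb E\,T\le2K/\omega$, which is statement 1 of Theorem 1.

In general, (12) and Lemma 2(a) show that each period of length $K/\omega+1$ ends in eradication with conditional probability at least $\frac12\exp(-A_0Ne^{-\Lambda'/\omega})$. Hence
$$\mathbb E\,T\le2(K/\omega+1)\exp\big(A_0Ne^{-\Lambda'/\omega}\big).$$
Taking $\Lambda'>\Lambda-\varepsilon$ proves statement 2 of Theorem 1.

**Part 2. Eradication under the anytime bound.** Let $\lambda<\Lambda(\bar I)$. Since $\mathcal P$ is connected, every number in $[\beta_-,\beta_+]$ is a limit of available values of $u$. Choose $a$ with
$$\max\{a^*,\bar a\}<a<s_1,\qquad g(s_2)-g(a)>\lambda.$$
Let $k\ge1$ be the first index with $a_k\le a$, and let $b\in(s_1,\Psi(a_{k-1})]$ satisfy $\Phi(b)=a$. Put $s_3=1-L(1-a_{k-1},1-b)$. Then $s_3\le s_2$ because $b\le\Psi(a_{k-1})$. Also $s_3>(a_{k-1}+b)/2>L(a,b)=s_1$.

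The policy has three stages.

1. If $\sigma/\beta^0>s_1$, partition $\sigma/\beta^0=z_0>\dots>z_\ell=s_1$ with mesh less than $\bar I$. For $i=1,\dots,\ell$, hold $u=\sigma/L(z_i,z_{i-1})$ until $I\ge\omega^2$, and then for a further time $\Delta$.
2. Run $k$ cycles of restraint and release, using $u\to\sigma/s_3$ in the last restraint.
3. Hold $p^-$.

Consider any sequence of regular paths, with $K$ large. Pass to a subsequence along which eradication occurs in the same phase, or does not occur by $K/\omega$. The following statements hold up to eradication.

Step $i$ of stage 1 begins with $S\to z_{i-1}$, $I\to0$ and $\omega\ln I\to0$. During its waiting period, $\mathcal BS-\sigma\ge\alpha$ after a bounded time, so by (9) the wait is $o(1/\omega)$. By Lemma 3(ii), the step ends with $(S,I)\to(z_i,0)$, and its peak is at most $z_{i-1}-z_i+o(1)<\bar I$. By (9), it also ends with $\omega\ln I\to0$.

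In stage 2, Lemmas 3 and 4 show that the releases end with $S$ tending to $a_1,\dots,a_{k-1},a$ in turn. Their peaks are at most $h(a)-h(s_1)+o(1)<\bar I$, and $I\to0$ during the restraints.

In stage 3, a return to $I\ge\omega^2$ would require $\min\omega\ln I\to g(a)-g(s_2)<-\lambda$, by Lemma 4(iii). This is impossible while $I\ge1/N$. So Lemma 4(i) and (ii) give $I\to0$ throughout the stage and $T\le K/\omega$.

Hence every regular path meets both requirements for small $\omega$. Lemma 2(c) now proves statement 1 of Theorem 2.

**Part 3. No policy goes deeper.** Fix a small $\delta>0$, and put $\hat a=a^*-\delta$ and $\hat b=b^*+\delta$. By (5) and (8), we can choose $\hat s_1\in(s_1-\delta,s_1)$ and $\hat s_2\in(s_2,s_2+\delta)$ with
$$L(\hat a,\hat b)<\hat s_1,\qquad L(1-\hat a,1-\hat b)<1-\hat s_2.$$
Then $\hat a<\hat s_1<\hat s_2<\hat b$. With $\hat h=h_{\hat s_1}$ and $\hat g=g_{\hat s_2}$, the two inequalities say that
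$$\hat h(\hat b)<\hat h(\hat a),\qquad \hat g(\hat b)<\hat g(\hat a).\tag{13}$$

Apply Lemma 2(b) with
$$\xi=\omega^2,\qquad m=e^{(\lambda-\Lambda(\bar I)-\varepsilon/2)/\omega},\qquad t=\exp\big(e^{(\lambda-\Lambda(\bar I)-\varepsilon)/\omega}\big).$$
The exceptional probability tends to zero uniformly over policies. From now on, $(S,I,\mathcal B)$ denotes the shadow path. Its last equation gives $\beta_--o(1)\le\mathcal B\le\beta_++o(1)$.

Define
$$U=I+\hat h(S),\qquad Z=\omega\ln I+\hat g(S),\qquad \Omega=\{U\le\hat h(\hat a),\ Z\ge\hat g(\hat b)\}.$$
By (13) and Definition 1, the path starts in the interior of $\Omega$. While it is in $\Omega$, the first constraint gives $S\ge\hat a$. Then $I<1$, since $S+I\le1+O(\xi)$, so the second constraint gives $S\le\hat b$. Direct differentiation yields
$$\dot U\le-\alpha I+\omega(1-S)\Big(1-\frac{\hat s_1}S\Big)+A\omega^2,\tag{14}$$
$$\dot Z\ge\alpha\omega+\frac{\sigma(S-\hat s_2)}{\hat s_2(1-S)}(\mathcal BS+\psi)I-A\omega^2.\tag{15}$$
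The terms with $\alpha$ come from $(\hat s_1\mathcal B-\sigma)I$ and $\omega(\mathcal B-\sigma/\hat s_2)S$, respectively.

*The path stays in $\Omega$.* Suppose that $U=\hat h(\hat a)$. If $I\ge\sqrt\omega$, the right side of (14) is negative. Otherwise $\hat h(S)\ge\hat h(\hat a)-\sqrt\omega$. Convexity and (13) then force $S=\hat a+o(1)$, and the right side of (14) is again negative.

Suppose that $Z=\hat g(\hat b)$. If $I\le\omega^2$, the right side of (15) is positive. Otherwise $\hat g(S)\le\hat g(\hat b)+o(1)$. Concavity and (13) then force $S=\hat b-o(1)>\hat s_2$, and the right side of (15) is again positive. So neither boundary can be crossed.

*The anytime bound limits the depletion of susceptibles.* Suppose that the chain satisfies $\sup I\le\bar I$. Since $S(0)>\hat s_1$, each excursion of the shadow path below $S=\hat s_1$ begins with $U\le\hat h(\hat s_1)+\bar I+O(\xi)$. At the level $U=\hat h(\hat s_1)+\bar I+\delta$ within such an excursion, either $I\ge\sqrt\omega$ or $S\le\hat s_1-\alpha$. In both cases the right side of (14) is negative, so this level is not crossed.

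Therefore $S\ge a^\sharp$ at all times, where $a^\sharp$ is the larger of $\hat a$ and the root $z<\hat s_1$ of $\hat h(z)=\hat h(\hat s_1)+\bar I+\delta$.

*The depletion limits the depth.* Let $Z^\flat=\omega\ln I+\hat g(\min\{S,\hat s_2\})$. Whenever $I\ge\omega^2$, and in particular at time zero,
$$Z^\flat\ge\hat g(a^\sharp)-2\omega\ln(1/\omega).$$
Whenever $I<\omega^2$, $Z^\flat$ is increasing. This follows from (15) if $S<\hat s_2$, and from $\mathcal BS-\sigma\ge\alpha$ if $S\ge\hat s_2$. So the displayed bound holds at all times, and
$$\omega\ln I\ge\hat g(a^\sharp)-\hat g(\hat s_2)-o(1).$$

As $\delta\to0$, $\hat g(\hat s_2)-\hat g(a^\sharp)\to\Lambda(\bar I)$. Take $\delta$ so small that this difference is at most $\Lambda(\bar I)+\varepsilon/4$. For small $\omega$, the chain then has $NI>m$ on $[0,t\wedge\tau_m]$. Hence $T\ge\tau_m>t$. ∎

### E. Proof of Proposition 1

We may assume $N\omega^{14}\ge1$, since otherwise the bound is trivial for large $A$. Put $f(q)=\vec\beta'C(p^*+q\vec\beta)$, so that $f'>0$ by (1). Let $\zeta_4=f(q)-\mathcal B$ and $\zeta=(\zeta_1,\dots,\zeta_4)$. We add a cross term to a scalar version of the Lyapunov function of [1], [2]:
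$$W=\mathscr S+\frac1\kappa\int_{f^{-1}(\mathcal B)}^q\big(f(z)-\mathcal B\big)\,dz+\omega^2q\zeta_3.$$

On $|\zeta|\le\omega^2$, both $I$ and $J$ are of order $\omega$. There,
$$|q|\le A(|\zeta_3|+|\zeta_4|),\qquad \dot q=-\kappa\upsilon^2\zeta_3+O(|\zeta_1|+|\zeta_2|),\qquad \alpha|\zeta|^2\le W\le\frac{A|\zeta|^2}\omega.$$
Along (EPG) and (7), we have $\dot I/I=-\zeta_1-\zeta_2$, $\mathcal B\dot R=\gamma\zeta_1-\omega\zeta_2$ and $\dot{\mathcal B}=\zeta_4$. Therefore
$$\dot W=-\zeta_1^2-\frac\omega\gamma\zeta_2^2-\frac{\zeta_4\big(q-f^{-1}(\mathcal B)\big)}\kappa+\omega^2(\dot q\zeta_3+q\zeta_4)\le-\alpha\omega^2|\zeta|^2$$
for small $\omega$. The last step uses $\zeta_4(q-f^{-1}(\mathcal B))\ge\alpha\zeta_4^2$ and Young's inequality.

In the coordinates $(S,\ln I,\mathcal B,q)$, the gradient of $W$ is $O(|\zeta|)$ and the right side of the equation for $q$ is uniformly Lipschitz. Apply Lemma 2(b) with $m=N\omega^2$ and $\xi=\omega^6$. Along the shadow path, together with the actual $q$,
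$$\dot W\le-\alpha\omega^2|\zeta|^2+A\omega^6|\zeta|.$$
On the level $W=\omega^5$ we have $\alpha\omega^3\le|\zeta|<\omega^2$, so $\dot W<0$ there. Since $W(0)<\omega^5$, the path stays below this level. Thus $I$ remains of order $\omega$ on $[0,t\wedge\tau_m]$, and $T\ge\tau_m>t$. The exceptional event has probability at most $A(1+t)e^{-\alpha N\omega^{14}}$. ∎
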